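\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\tail}{\overline{\Phi}}
\newcommand{\miss}{\mathcal{E}}

\title{Relative error of precision-based designs for sequential randomized experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the fixed-width confidence interval design (FWCID) of Nordin and Schultzberg, which stops a randomized experiment when the usual interval for the difference in means has half-width $d$. They showed that the probability of missing the average treatment effect tends to $\alpha$ as $d\to0$ with $\alpha$ fixed. We prove a finite-sample bound on the \emph{relative} error of this probability, for the same estimator and the same stopping rule with a minimum sample size. The bound needs only finite variances. With finite third moments, it says that the miss probability is $\alpha\{1+O(d\log(1/\alpha))\}$, so the design remains calibrated at all levels $\alpha=\exp(-o(1/d))$. This range is the best possible: for bounded outcomes, when $d\log(1/\alpha)$ has a positive limit, the ratio of the miss probability to $\alpha$ converges to the hyperbolic cosine of an explicit skewness term. We also bound the relative error of both error probabilities of the fixed-power design (FPD).
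\end{abstract}

\section{Introduction}
An experimenter who wants a treatment effect estimate of a given precision rarely knows how many units this takes, because the answer depends on outcome variances that have not yet been observed. When units arrive one at a time, a natural solution is to continue until the estimated standard error is small enough. \citet{ns} develop this idea for randomized experiments, building on \citet{cr} and \citet{anscombe}. Their main theorem states that the resulting fixed-width confidence interval design (FWCID) has coverage tending to $1-\alpha$ when the half-width $d$ tends to zero and $\alpha$ is fixed.

In many applications, $\alpha$ is itself small. An organization that corrects for thousands of experiments may run each of them at level $10^{-5}$, and a coverage error of a tenth of a percentage point then multiplies the error rate by a hundred. What matters is the ratio of the true miss probability to $\alpha$. A limit theorem at a fixed level does not say how small $d$ must be for this ratio to be near one.

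Earlier refinements leave this question open. For the one-sample rule with non-normal data, \citet{csenki} and \citet{muk} bound the absolute coverage error by $O(d^{1/2-q})$, $q>0$. Second-order results are known for normal data \citep{simons,woodroofe}, and for non-normal data under a different sampling strategy \citep{md}. \citet{keener} expands the distribution of a stopped $t$-statistic with an absolute error bound, assuming a linear boundary, Cram\'er's condition and more than six moments. \citet{hjlo} guarantee coverage at any level, but use a conservative two-stage procedure and a known bound on the kurtosis.

For a fixed sample size, relative errors are well understood. Self-normalized sums have normal tails up to $o(n^{1/6})$ under three moments \citep{shao,jsw}, and there are counterparts for two-sample statistics \citep{csz} and for maxima of partial sums \citep{lssx}. The martingale version of \citet{fgls} requires the predictable variation to be almost surely close to a constant, and its bound contains the square root of the relative deviation. At a precision-based stopping time this deviation is unbounded in general, and its typical size alone would cost a term of order $n^{-1/4}$.

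In this paper, we show that the error bound of \citet{jsw} carries over to the FWCID. With three moments, the relative error is $O(d\log(1/\alpha))$. The outcomes may be discrete, and no bound on their moments has to be known. We also find the exact inflation of the error rate at the edge of this range. The main step is to compare the experiment with one in which a single unit is left out. The two experiments stop at different times, and the units observed in between move the estimate about as much as the omitted unit does. To leading order, however, their contribution is a martingale increment, which cancels in Stein's identity.

Section~\ref{sec:setup} gives the framework. Section~\ref{sec:main} states and proves the relative error bound and applies it to hypothesis testing. Section~\ref{sec:sharp} shows that the range of levels cannot be widened, and Section~\ref{sec:disc} discusses the results.

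\section{Setup}\label{sec:setup}
The potential outcomes $(Y_i(0),Y_i(1))$ are independent and identically distributed across units, with means $\mu_w$ and variances $0<\sigma_w^2<\infty$. The target is $\tau=\mu_1-\mu_0$. Unit $i$ is assigned to arm $W_i\in\{0,1\}$ and we observe $Y_i=Y_i(W_i)$. The sequence $(W_i)$ is independent of the potential outcomes, as it is under Bernoulli trials, biased coins, blocking and alternation.

Among the first $n$ units, let $n_w(n)$ be the number in arm $w$, and let $\hat\mu_{wn}$ and $\hat\sigma^2_{wn}$ be their sample mean and variance, the latter with divisor $n_w(n)$. Put
\[
\hat\tau_n=\hat\mu_{1n}-\hat\mu_{0n},\qquad V_n=\frac{\hat\sigma^2_{1n}}{n_1(n)}+\frac{\hat\sigma^2_{0n}}{n_0(n)},
\]
with $V_n=\infty$ while an arm has fewer than two units. We write $\tail$ for the standard normal upper tail and define $z_\alpha$ by $\tail(z_\alpha)=\alpha$.

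\begin{definition}
The precision-based rule with target standard error $s$ and minimum sample size $m$ stops at
\[
N=\inf\{n\ge m: V_n\le s^2\}.
\]
The FWCID takes $s=d/z_{\alpha/2}$ and reports $I_N=[\hat\tau_N-d,\hat\tau_N+d]$.
\end{definition}

Apart from $m$, this is the design of \citet{ns}. Remark~\ref{rem:m} explains why a minimum sample size is needed. Our constants depend on the outcomes through one number, which the design does not use.

\begin{definition}
Let $\sigma=\max(\sigma_0,\sigma_1)$ and $\Lambda\ge2$. The outcomes are of class $\Lambda$ if, for both $w$,
\[
\sigma_w\ge\sigma/\Lambda,\qquad \E\big[(Y(w)-\mu_w)^2;\,|Y(w)-\mu_w|>\Lambda\sigma_w\big]\le\sigma_w^2/100 .
\]
\end{definition}

Any outcomes with finite positive variances are of class $\Lambda$ for all large $\Lambda$. The assignment mechanism enters through
\[
\pi_m=\Pr\big(\min_w n_w(n)<n/\Lambda\text{ for some }n\ge m\big).
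\]
If $n_1(n)/n\to p\in(0,1)$ almost surely and $\Lambda>1/\min(p,1-p)$, then $\pi_m\to0$. The decay is exponential for Bernoulli trials, and $\pi_m$ is eventually zero for blocks of fixed length. The event $N=\infty$ can occur only under such imbalance, up to a null set, and $\hat\tau_N$ may be defined arbitrarily on it.

Finally, for $z\ge0$ and $\xi_w=(Y(w)-\mu_w)/\sigma$, let
\[
t=\frac{\sigma^2}{s^2},\qquad x=1+z,\qquad \Delta=x^2\sum_w\E\Big[\xi_w^2\min\Big(1,\frac{x|\xi_w|}{\sqrt t}\Big)\Big].
\]
The sample size is of order $t$, and $\Delta$ is the error functional of \citet{jsw} for a sample of that order.

\section{Relative error of the FWCID}\label{sec:main}

\begin{theorem}\label{thm:main}
Let the outcomes be of class $\Lambda$. There are constants $c_0,c,C>0$, depending only on $\Lambda$, such that for all $s>0$, $z\ge0$ and $1\le m\le t/2$ with $\Delta\le c_0$, and for either sign,
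\[
\Big|\Pr\big(\pm(\hat\tau_N-\tau)>zs\big)-\tail(z)\Big|\le C\Delta\,\tail(z)+Ce^{-cm}+\pi_m .
\]
In particular, with $z=z_{\alpha/2}$, the FWCID satisfies
\[
\big|\Pr(\tau\notin I_N)-\alpha\big|\le C\Delta\,\alpha+2Ce^{-cm}+2\pi_m .
\]
\end{theorem}

We prove the theorem in Section~\ref{sec:proof}, after four lemmas. By conditioning on $(W_i)$, we may assume that the assignments are deterministic with $n_w(n)\ge n/\Lambda$ for $n\ge m$; this accounts for the term $\pi_m$. By symmetry and scaling, it suffices to study $\miss=\{\hat\tau_N-\tau>zs\}$ when $\sigma=1$, so that $s^2=1/t$.

The constants $c,C$ may change from line to line. We choose constants $K,A_0,A,\theta,c_0$ in this order, each in terms of $\Lambda$ and its predecessors. For the arm with variance one, $\E[\xi_w^2;|\xi_w|\ge1/2]\ge3/4$, so $\Delta\ge\frac34x^2\min(1,x/(2\sqrt t))$. For $c_0\le1/3$ this gives
\begin{equation}\label{eq:size}
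x^3/\sqrt t\le3\Delta,\qquad x\le t^{1/6}.
\end{equation}
Thus $t$ is as large as we wish when $c_0$ is small. We also use that $\tail(y)$ is of exact order $e^{-y^2/2}/(1+y)$ for $y\ge0$.

\subsection{Early and late stopping}
Put $X_j=(2W_j-1)(Y_j-\mu_{W_j})$, and let $\bar X_{wn}$ and $q_{wn}$ be the averages of $X_j$ and $X_j^2$ in arm $w$ at time $n$. Then
\[
\hat\tau_n-\tau=\sum_w\bar X_{wn},\qquad V_n=U_n-\sum_w\frac{\bar X_{wn}^2}{n_w(n)},\qquad U_n:=\sum_w\frac{q_{wn}}{n_w(n)} .
\]
If unit $j$ is the $k$th unit of arm $w$ and $V_{j-1}<\infty$, then
\begin{equation}\label{eq:update}
k^2(V_j-V_{j-1})=\frac{k-1}{k}(X_j-\bar X_{w,j-1})^2-\frac{2k-1}{k-1}\hat\sigma^2_{w,j-1}.
\end{equation}
Call a time $n$ \emph{regular} if, in both arms, $\bar X_{wn}^2\le q_{wn}/100$ and the average of $X_j^2\1\{|X_j|\le\Lambda\sigma_w\}$ is at least $0.9\sigma_w^2$. Since $(a-b)^2\le\frac54a^2+5b^2$, equation \eqref{eq:update} gives
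\begin{equation}\label{eq:drift}
k^2(V_j-V_{j-1})\le\tfrac54X_j^2-1.7\sigma_w^2\qquad\text{if $j-1$ is regular.}
\end{equation}
Let $G$ be the event that all times $n\ge m$ are regular.

\begin{lemma}\label{lem:early}
We have $\Pr(G^c)\le Ce^{-cm}$. On $G$, $N\ge0.89t$ and $s^2(1-C/t)\le V_N\le s^2$.
\end{lemma}
\begin{proof}
In arm $w$, let $X^\flat=X\1\{|X|\le\Lambda\sigma_w\}$. Then $\E(X^\flat)^2\ge0.99\sigma_w^2$, $|\E X^\flat|\le\sigma_w/200$ and $\Pr(X\ne X^\flat)\le1/400$. By Hoeffding's inequality, outside an event of probability $Ce^{-cn}$, the corresponding sample averages at time $n$ obey these bounds with $0.9\sigma_w^2$, $\sigma_w/100$ and $1/300$. The Cauchy--Schwarz inequality then gives $|\bar X_{wn}|\le\sigma_w/100+\sqrt{q_{wn}/300}\le\sqrt{q_{wn}}/10$. Summing over $n\ge m$ proves the first claim.

At regular times $V_n\ge0.99U_n\ge0.89/n$. Hence $N\ge0.89t>m$ on $G$, so $V_{N-1}>s^2$. By \eqref{eq:update}, $V_N\ge(1-1/k)^2V_{N-1}$ with $k\ge ct$.
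\end{proof}

Very large outcomes can delay stopping far beyond $t$. We control this with an exponential tilt that has a negative quadratic term, as in \citet{shao}.

\begin{lemma}\label{lem:late}
There is $K\ge2$, depending only on $\Lambda$, such that
\[
\Pr(\miss\cap G\cap\{N>Kt\})+\Pr\Big(N>Kt,\ \max_{j\le Kt}|X_j|\le\sqrt t/x\Big)\le C\Delta\tail(z).
\]
\end{lemma}
\begin{proof}
Let $n=2^l\lfloor Kt\rfloor$ with $l\ge0$, and $\omega=n^2/(\Lambda^2t)$. If $N>n$, then $V_n>1/t$ and so $\sum_{j\le n}X_j^2>\omega$.

On $\miss\cap G\cap\{n<N\le2n\}$, some arm $w$ has $\bar X_{wN}>zs/2$. Its sum $S$ and sum of squares $Q$ at time $N$ satisfy $S\ge nz/(2\Lambda\sqrt t)$ and $Q\le N^2U_N\le5n^2/t$. With $\lambda=4\Lambda z\sqrt t/n$ and $\gamma=1/(160\Lambda^2)$, it follows that
\begin{equation}\label{eq:far}
n<N\le2n,\qquad\lambda S-\gamma\lambda^2Q\ge\tfrac32z^2 .
\end{equation}
Choose $C_0\ge1$ such that $e^{y-\gamma y^2}\le\min(C_0,1+y+C_0y^2)$ for all real $y$. For $X$ in arm $w$, let $\varphi=\E e^{\lambda X-\gamma\lambda^2X^2}$. Then $1/2\le\varphi\le e^{C_0\lambda^2}$, where the lower bound follows from Jensen's inequality and $\lambda\le1$. Let $\tilde\Pr$ give each outcome of arm $w$ the density $e^{\lambda X-\gamma\lambda^2X^2}/\varphi\le2C_0$ with respect to its original law.

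Take $K$ so large that $2nC_0\lambda^2\le z^2/2$ and $\omega\ge4C_0n$. The likelihood ratio $d\Pr/d\tilde\Pr$ at time $N$ is then at most $e^{-z^2}$ on \eqref{eq:far}. Under $\tilde\Pr$, the sum $\sum_{j\le n}\min(X_j^2,\omega)$ has mean at most $\omega/2$. Since $\omega\ge t$, Chebyshev's inequality gives
\[
\tilde\Pr(N>n)\le\frac4{\omega^2}\sum_{j\le n}\tilde\E\min(X_j^2,\omega)^2\le\frac{Cn}{\omega}\sum_w\E[\xi_w^2\min(1,\xi_w^2/\omega)]\le C2^{-l}\Delta .
\]
Summing over $w$ and $l$ bounds the first probability by $C\Delta e^{-z^2}\le C\Delta\tail(z)$.

For the second, take $l=0$, $Z_j=X_j\1\{|X_j|\le\sqrt t/x\}$ and $y_j=x^2(Z_j^2-\E Z_j^2)/t$. Then $|y_j|\le1$ and $\sum_{j\le n}\E y_j^2\le K\Delta$, so $\E\cosh(\sum y_j)\le e^{K\Delta}$. The event in question implies $\sum y_j\ge x^2$. Its probability is therefore at most $(e^{K\Delta}-1)/(\cosh(x^2)-1)\le C\Delta\tail(z)$.
\end{proof}

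\subsection{The influence of a single unit}
Let $b=\theta\sqrt t/x$, where $0<\theta\le1$. We will condition on the outcomes that exceed $b$, which leads to the following auxiliary experiment.

\begin{definition}\label{def:window}
A window consists of integers $t/2\le n'\le n''\le Kt$, a set $B\subset\{1,\dots,n'\}$ with $|B|\le x^2$, and fixed values $X_j$, $j\in B$, with $|X_j|>b$ and $\sum_{j\in B}|X_j|\le t^{3/4}$. Under $\Pr_*$, the other $X_j$, $j\le n''$, are independent and have their conditional laws given $|X_j|\le b$. We put $Z_j=X_j\1\{j\notin B\}$. The stopping time $\nu$ is the first $n\in[n',n'']$ with $V_n\le s^2$, and $\nu=n''$ if there is none.
\end{definition}

Let $L=\Delta/x^3$. The definition of $\Delta$ gives $\E[X_j^2;|X_j|>b]\le\Delta/(\theta x^2)$. If $c_0$ is small in terms of $\theta$, then $b>\Lambda$ and
\begin{equation}\label{eq:mom}
|\E_*Z_j|\le\frac{2\Delta}{\theta^2x\sqrt t}\le\frac1{\sqrt t},\qquad \E_*Z_j^2\le1.01\sigma_{W_j}^2,\qquad1+\E_*|Z_j|^3\le5L\sqrt t .
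\end{equation}
Because $x|Z_j|\le\sqrt t$, Doob's inequality for exponential submartingales gives, for each $a>0$,
\begin{equation}\label{eq:max}
\E_*e^{axM^*}\le e^{C_ax^2},\qquad M^*:=t^{-1/2}\max_n\sum_w\Big|\sum_{j\le n,\,W_j=w}Z_j\Big| .
\end{equation}
Call a time $n$ \emph{good} if it is regular and $|\bar X_{wn}|\le1$ for both $w$. Let $\mathcal A$ be the event that all times in $[n',n'']$ are good. Bernstein's inequality keeps the arm averages of $Z_j$ within $\sigma_w/20$ of zero, except with probability $Ce^{-c\sqrt t}$. The units in $B$ add only $O(t^{-1/4})$ to $\bar X_{wn}$, and Hoeffding's inequality handles the truncated squares as before. Thus
\begin{equation}\label{eq:good}
\Pr_*(\mathcal A^c)\le Ce^{-c\sqrt t}.
\end{equation}
The constants in \eqref{eq:max} and \eqref{eq:good} do not depend on $\theta$.

Now fix $i\le n''$ with $i\notin B$. For $n<i$ put $V_n^{(i)}=V_n$. For $n\ge i$, with $w=W_i$ and $k=n_w(n)$, put
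\begin{equation}\label{eq:loo}
V_n^{(i)}=V_n-\frac{(X_i-\bar X_{wn})^2}{k(k-1)} .
\end{equation}
This replaces the centered sum of squares of arm $w$ by that of its other $k-1$ units, so $V_n^{(i)}$ does not depend on $X_i$. Define $\nu_i$ as $\nu$, but using $V^{(i)}$. Then $\nu_i$ does not depend on $X_i$, $\nu_i\le\nu$, and $\{\nu_i\ge i\}=\{\nu\ge i\}$. Let $\tilde\nu_i$ be the smaller of $\nu$ and the first time $n\ge\nu_i$ that is not good, so that $\tilde\nu_i=\nu$ on $\mathcal A$.

Write $\sum'$ for a sum over $\nu_i<j\le\tilde\nu_i$, and note that no such $j$ lies in $B$. Define
\begin{gather*}
\ell=1+Z_i^2,\qquad H={\sum}'(1+Z_j^2),\qquad D_w=t^{-1/2}{\sum}'(Z_j-\E_*Z_j)\1\{W_j=w\},\\
r=(\ell+H)/t,\qquad D=\sum_w|D_w|,\qquad u=(D^2+r)^{1/2}.
\end{gather*}
Let $\E_i$ denote expectation under $\Pr_*$ given the data up to time $\nu_i$.

\begin{lemma}\label{lem:stable}
Let $A\ge1$ and $\Xi=\exp\{A(xD+x^2r)\}$. If $\theta$ is small in terms of $A$ and $\Lambda$, then on $\{\nu_i\ge i\}$,
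\[
\E_i[u^2\Xi]\le C\ell/t,\qquad \E_iu^3\le C(\ell/t)\big(\sqrt{\ell/t}+L\big).
\]
\end{lemma}
\begin{proof}
Let $J=\tilde\nu_i-\nu_i\le H$. If $J\ge1$, the times $\nu_i,\dots,\tilde\nu_i-1$ are good and $V_{\tilde\nu_i-1}>s^2\ge V^{(i)}_{\nu_i}$. By \eqref{eq:loo}, $V_{\tilde\nu_i-1}-V_{\nu_i}\ge-C\ell/t^2$. Summing \eqref{eq:drift}, and adding the term $j=\tilde\nu_i$, which is at least $-C$, we get
\[
{\sum}'\frac{t^2}{n_{W_j}(j)^2}\big(\tfrac54Z_j^2-1.7\sigma_{W_j}^2\big)\ge-C\ell .
\]
This also holds when $J=0$. The weights lie in $[c,C]$, and \eqref{eq:mom} gives
\[
\tfrac32(Z_j^2-\E_*Z_j^2)\ge\big(\tfrac54Z_j^2-1.7\sigma_{W_j}^2\big)+c(1+Z_j^2).
\]
Therefore
\begin{equation}\label{eq:key}
H\le C\ell+{\sum}'e_j,
\end{equation}
where $e_j$ is a bounded deterministic multiple of $Z_j^2-\E_*Z_j^2$.

Optional stopping in \eqref{eq:key} gives $\E_iH\le C\ell$. Burkholder's inequality \citep[Theorem 2.10]{hh} gives $\E_i|\sum'e_j|^{3/2}\le C\E_i\sum'|e_j|^{3/2}\le C\ell L\sqrt t$. Hence $\E_iH^{3/2}\le C(\ell^{3/2}+\ell L\sqrt t)$. Rosenthal's inequality \citep[Theorem 2.12]{hh} gives $t^{3/2}\E_i|D_w|^3\le C(\E_iJ^{3/2}+L\sqrt t\,\E_iJ)$. These bounds prove the second claim.

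For the first, note that $|e_j|\le Cb^2$ and $\E_*e_j^2\le Cb^2$. So $\E_*e^{2\gamma e_j}\le e^\gamma$ for $0\le\gamma\le c/b^2$, with $c$ independent of $\theta$. Thus $\E_i\exp(2\gamma\sum'e_j-\gamma J)\le1$, and \eqref{eq:key} yields
\begin{equation}\label{eq:expH}
\E_ie^{\gamma H}\le e^{C\gamma\ell},\qquad0\le\gamma\le cx^2/(\theta^2t).
\end{equation}
Put $A'=3A+1$. For small $\theta$ we likewise have $\E_i\exp(\pm2A'xD_w-CA'^2x^2J/t)\le1$. By \eqref{eq:expH} and the Cauchy--Schwarz inequality, $\E_ie^{\pm A'xD_w}$ and $\E_ie^{A'x^2r}$ are at most $\exp(Cx^2\ell/t)$ when $\theta$ is small. This is at most $1+Cx^2\ell/t$, because $x^2\ell/t\le2$. Finally,
\[
x^2u^2\Xi\le C\big(e^{A'x^2r}-1\big)+C\sum_w\big(\cosh(A'xD_w)-1\big),
\]
as one sees by considering whether $\max(x^2r,x|D_0|,x|D_1|)$ exceeds one. Taking expectations completes the proof.
\end{proof}

We apply this lemma to the stopped self-normalized sum
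\begin{equation}\label{eq:T}
T=\sum_{j\le\nu}a_{W_j}Z_j,\qquad a_w=\frac1{n_w(\nu)}\max\Big(\sum_{j\le\nu}\frac{Z_j^2}{n_{W_j}(\nu)^2},\ \frac1{2Kt}\Big)^{-1/2}.
\end{equation}
We always have $a_w\le C/\sqrt t$. If $\nu$ is regular, the maximum is attained by its first argument and $\sum_{j\le\nu}a_{W_j}^2Z_j^2=1$.

The next proof uses Stein's method. The use of a Stein identity to control the moment generating function follows \citet{raic} and \citet{cfs}, and the smoothing argument that bounds the Kolmogorov distance in terms of itself follows \citet{bolthausen}.

\begin{lemma}\label{lem:core}
There is $\theta>0$, depending only on $\Lambda$, such that for every window and every $\lambda\in[0,x]$,
\[
|\Pr_*(T>\lambda)-\tail(\lambda)|\le C\Delta\tail(\lambda).
\]
\end{lemma}
\begin{proof}
\emph{Step 1: Test functions.} Let $\psi(\lambda)=\E_*e^{\lambda T}$. Since $|T|\le CM^*$, \eqref{eq:max} gives $\psi(\lambda)\ge1/\E_*e^{-\lambda T}\ge e^{-Cx^2}$. Combining this with \eqref{eq:max}, \eqref{eq:good}, $x^2\le t^{1/3}$ and the Cauchy--Schwarz inequality, we have for each $a>0$
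\begin{equation}\label{eq:negl}
\E_*\big[e^{ax(M^*+1)};\mathcal A^c\big]\le C_at^{-3}\psi(\lambda).
\end{equation}
Let $\kappa$ be the Kolmogorov distance between $\mathcal N(\lambda,1)$ and the law of $T$ under $e^{\lambda T}d\Pr_*/\psi(\lambda)$.

For $y\in\mathbb R$ and $\eta\ge L$, let $h$ equal one on $(-\infty,y]$, vanish on $[y+\eta,\infty)$ and be linear in between. Let $\bar h$ be its $\mathcal N(\lambda,1)$ mean. The equation $f'(v)-(v-\lambda)f(v)=h(v)-\bar h$ has a solution with $|f|\le2$ and $|f'|\le2$ \citep[Lemma 2.4]{cgs}. We also allow the pair $f\equiv1$, $h\equiv0$. In both cases $g(v)=e^{\lambda v}f(v)$ satisfies $|g(v)|+|g'(v)|\le Cxe^{\lambda v}$ and
\begin{equation}\label{eq:mod}
|g'(v)-g'(v_0)|\le Ce^{\lambda v_0}\big\{e^{x|v-v_0|}|v-v_0|(x^2+|v_0|)+|h(v)-h(v_0)|\big\}.
\end{equation}
In Steps 2--4 we show that
\begin{equation}\label{eq:stein}
\big|\E_*[g'(T)-Tg(T)]\big|\le C_1L\psi(\lambda)(x^2+\kappa/\eta).
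\end{equation}

\emph{Step 2: Leaving out one unit.} Fix $i\notin B$ and work on $\{\nu_i\ge i\}$. Define $\tilde T,\tilde a_w$ by \eqref{eq:T} at time $\tilde\nu_i$. Define $T^0,a_w^0$ by \eqref{eq:T} at time $\nu_i$ with $Z_i$ replaced by zero, and let
\[
M=t^{-1/2}\sum_w\Big|\sum_{j\le\nu_i,\ j\ne i,\ W_j=w}Z_j\Big|\le M^*+1.
\]
Then $|T^0|\le CM$. Let $\mathcal G_i$ be generated by $\nu_i$ and the $X_j$ with $j\le\nu_i$, $j\ne i$. It is independent of $Z_i$, and $T^0$, $a^0_w$ and $M$ are $\mathcal G_i$-measurable. On $\mathcal A$,
\begin{equation}\label{eq:decomp}
g'(T)-Tg(T)=\sum_{i\le n'',\,i\notin B}\1\{\nu_i\ge i\}F_i,\qquad F_i=\tilde a_{W_i}^2Z_i^2g'(\tilde T)-\tilde a_{W_i}Z_ig(\tilde T).
\end{equation}
By \eqref{eq:negl} and \eqref{eq:size}, $\mathcal A^c$ contributes at most $CL\psi(\lambda)$ to the expectation of either side.

In passing from $a_w^0$ to $\tilde a_w$, the count and the maximum in \eqref{eq:T} each change by a factor between $(1+Cr)^{-2}$ and $1+Cr$. Hence $|\tilde a_w-a_w^0|\le C\min(r,1)/\sqrt t$. Together with \eqref{eq:mom}, this gives
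\begin{equation}\label{eq:incr}
\tilde T-T^0=a^0_{W_i}Z_i+\sqrt t\sum_wa_w^0D_w+O\big(\min(r,1)(1+M+D)\big).
\end{equation}
Put $\zeta=|Z_i|/\sqrt t\le\min(u,1)$ and $\delta=|\tilde T-T^0|$. Then
\begin{equation}\label{eq:delta}
\delta\le C\big(u+M\min(r,1)\big).
\end{equation}
In $F_i$, replace $\tilde a_{W_i}$ by $a^0_{W_i}$ and expand $g$ and $g'$ around $T^0$, using \eqref{eq:mod}, \eqref{eq:incr} and the monotonicity of $h$. The two terms $(a^0_{W_i}Z_i)^2g'(T^0)$ cancel, which leaves
\begin{align}
F_i&=-a^0_{W_i}Z_ig(T^0)-a^0_{W_i}Z_ig'(T^0)\sqrt t\sum_wa_w^0D_w+R_i,\label{eq:F}\\
|R_i|&\le C\zeta e^{\lambda T^0+x\delta}\big\{xr(1+M+D)+(\zeta+\delta)\delta(x^2+M)\big\}\nonumber\\
&\quad+C\zeta e^{\lambda T^0}(\zeta+\delta)|h(\tilde T)-h(T^0)|.\label{eq:R}
\end{align}
The middle term of \eqref{eq:F} has conditional mean zero, because $\E_iD_w=0$.

\emph{Step 3: The remainder.} If $Mu\le1$, then $\delta\le Cu$ by \eqref{eq:delta}. If $Mu>1$, then $\zeta+\delta\le C(1+M)u\le CM(1+M)u^2$. In either case,
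\[
(\zeta+\delta)|h(\tilde T)-h(T^0)|\le CM(1+M)u^2+C\Theta,
\]
where $\Theta=u\min(1,u/\eta)\1\{|T^0-y|\le\eta+Cu\}$.

Let $A_0\ge1$. If $M>A_0x$, then $\delta\le CMu$ and $\lambda T^0+x\delta\le C(xM+xD+x^2r)$, with constants independent of $A_0$. If $M\le A_0x$, then $\delta\le Cu(1+x\sqrt r)$ and $x\delta\le C(1+xD+x^2r)$, with constants depending on $A_0$. Substituting in \eqref{eq:R}, we get
\[
|R_i|\le C\zeta u^2\Xi\big(x^2e^{\lambda T^0}+e^{C_2xM}\1\{M>A_0x\}\big)+C\zeta e^{\lambda T^0}\Theta ,
\]
where $C_2$ does not depend on $A_0$, and the constant $A$ in $\Xi$ is large in terms of $A_0$. None of these constants depends on $\theta$. By \eqref{eq:max}, we can fix $A_0$ so that
\[
\E_*[e^{C_2xM};M>A_0x]\le e^{-A_0x^2}\E_*e^{(C_2+1)xM}\le\psi(\lambda).
\]
This fixes $A$, and Lemma~\ref{lem:stable} then fixes $\theta$.

Let $\varepsilon=\eta+\sqrt{\ell/t}$. If $|T^0-y|\le2\varepsilon$, Lemma~\ref{lem:stable} gives $\E_i\Theta\le\min(\E_iu,\E_iu^2/\eta)\le C\ell/(t\varepsilon)$. Otherwise $\Theta$ vanishes unless $u\ge c|T^0-y|$, so
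\[
\E_i\Theta\le\frac{C\E_iu^3}{(T^0-y)^2}\le\frac{C\ell\varepsilon}{t(T^0-y)^2}.
\]
With $\chi_\varepsilon(v)=e^{\lambda v}\{x^2+\varepsilon/(\varepsilon^2+(v-y)^2)\}$, we conclude that
\begin{equation}\label{eq:ER}
\E_i|R_i|\le C\frac{|Z_i|\ell}{t^{3/2}}\Big(\chi_\varepsilon(T^0)+e^{C_2xM}\1\{M>A_0x\}\Big).
\end{equation}

\emph{Step 4: Returning to $T$.} On $\{\nu_i\ge i\}$ we have $\E_*[u^2\mid\mathcal G_i]\le C/t$. Given $\mathcal G_i$, therefore, $u\le C/\sqrt t$ with probability at least $1/2$. If this event and $\mathcal A$ both occur, then $M\le C\sqrt t$, and \eqref{eq:delta} gives $|T-T^0|\le C/\sqrt t$. For a nonrandom $\varepsilon\ge\max(\eta,t^{-1/2})$, such a shift changes $\chi_\varepsilon$ by a bounded factor. Using \eqref{eq:negl},
\begin{equation}\label{eq:transfer}
\E_*[\chi_\varepsilon(T^0);\nu_i\ge i]\le C\E_*\chi_\varepsilon(T)+C\psi(\lambda)\le C\psi(\lambda)(x^2+\kappa/\eta).
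\end{equation}
The last step holds because $\varepsilon/(\varepsilon^2+(v-y)^2)$ has integral $\pi$ and total variation $2/\varepsilon$. The same argument gives $\E_*[e^{\lambda T^0};\nu_i\ge i]\le C\psi(\lambda)$.

Since $Z_i$ is independent of $\mathcal G_i$, we may apply \eqref{eq:transfer} in \eqref{eq:ER} conditionally on $Z_i$. By \eqref{eq:mom}, $\E_*[|Z_i|\ell]\le CL\sqrt t$, so
\[
\E_*[|R_i|;\nu_i\ge i]\le C(L/t)\psi(\lambda)(x^2+\kappa/\eta).
\]
By the same independence, and since $|g(v)|\le2e^{\lambda v}$, the first term of \eqref{eq:F} contributes at most $C|\E_*Z_i|\psi(\lambda)/\sqrt t\le Cx^2L\psi(\lambda)/t$. Summing over $i\le Kt$ in \eqref{eq:decomp} proves \eqref{eq:stein}. We may take $C_1\ge1$.

\emph{Step 5: The tail.} With $f\equiv1$ and $\eta\to\infty$, \eqref{eq:stein} says that $|\psi'(\lambda)/\psi(\lambda)-\lambda|\le C_1x^2L$ on $[0,x]$. Hence $\psi(\lambda)=e^{\lambda^2/2}(1+O(\Delta))$. For the Stein solutions, $g'(v)-vg(v)=e^{\lambda v}(h(v)-\bar h)$. Taking the supremum over $y$ in \eqref{eq:stein} therefore gives
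\[
\kappa\le\eta+C_1L(x^2+\kappa/\eta).
\]
The choice $\eta=2C_1L$ yields $\kappa\le Cx^2L=C\Delta/x$. The function $e^{-\lambda v}\1\{v>\lambda\}$ has total variation at most $2e^{-\lambda^2}$, and its $\mathcal N(\lambda,1)$ mean is $e^{-\lambda^2/2}\tail(\lambda)$. Thus
\[
\Pr_*(T>\lambda)=\psi(\lambda)\big\{e^{-\lambda^2/2}\tail(\lambda)+O(\kappa e^{-\lambda^2})\big\}=\tail(\lambda)(1+O(\Delta)),
\]
where we used $e^{-\lambda^2/2}\le Cx\tail(\lambda)$.
\end{proof}

\subsection{Valid inference at small error levels}\label{sec:proof}
It remains to restore the large outcomes. We use the Cauchy--Schwarz device of \citet{shao} and \citet{jsw}, by which each of them adds at most one to the square of a self-normalized sum.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\mathcal B=\{j\le Kt:|X_j|>b\}$ and $k=|\mathcal B|$. This count is a sum of independent indicators with $\E k\le C\Delta$, so
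\begin{equation}\label{eq:k}
\E[e^{2k};k\ge1]\le2(\E e^{2k}-1)\le C\Delta .
\end{equation}
Compute $M^*$ from $Z_j=X_j\1\{|X_j|\le b\}$, $j\le Kt$. The bound \eqref{eq:max} holds under $\Pr$ for the same reason as under $\Pr_*$. By \eqref{eq:size},
\[
\Pr(M^*>t^{1/4})\le\exp(Cx^2-xt^{1/4})\le C\Delta\tail(z).
\]
Let $\Omega=G\cap\{N\le Kt\}\cap\{M^*\le t^{1/4}\}$. By Lemmas~\ref{lem:early} and \ref{lem:late},
\begin{equation}\label{eq:Omega}
\Pr(\miss\setminus\Omega)+\Pr(\{k=0\}\setminus\Omega)\le C\Delta\tail(z)+Ce^{-cm}.
\end{equation}

On $\Omega\cap\{k\le x^2\}$ we have $\sum_{j\le N}X_j^2\le N^2U_N\le Ct$, and hence
\begin{equation}\label{eq:big}
\sum_{j\in\mathcal B,\ j\le N}|X_j|\le Cx\sqrt t\le t^{3/4}.
\end{equation}
It follows that $|\bar X_{wN}|\le Ct^{-1/4}$, and Lemma~\ref{lem:early} gives $U_N=s^2(1+O(t^{-1/2}))$. Put $T'=(\hat\tau_N-\tau)/\sqrt{U_N}$ and $z_\pm=z(1\pm C/\sqrt t)\in[0,x]$. On $\Omega\cap\{k\le x^2\}$,
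\[
\{T'>z_+\}\subset\miss\subset\{T'>z_-\}.
\]
Moreover, $\tail(z_\pm)=\tail(z)(1+O(\Delta))$ by \eqref{eq:size}.

Given $k=0$, the data follow $\Pr_*$ for the window $[\lceil t/2\rceil,\lfloor Kt\rfloor]$ with $B=\emptyset$. On $\Omega$ we then have $\nu=N$ and $T=T'$. Lemma~\ref{lem:core}, \eqref{eq:k} and \eqref{eq:Omega} give
\begin{equation}\label{eq:k0}
\big|\Pr(\miss\cap\Omega\cap\{k=0\})-\tail(z)\big|\le C\Delta\tail(z)+Ce^{-cm}.
\end{equation}

Next condition on $\mathcal B$ and its values, and suppose that $1\le k\le z_-^2$. Split the integers in $[t/2,Kt]$ into at most $k+1$ intervals $[n',n'']$ by starting a new one at each point of $\mathcal B$. Give each interval the set $B=\mathcal B\cap[1,n']$. On $\Omega$, the interval that contains $N$ is a window by \eqref{eq:big}, and its stopping time is $\nu=N$. Split the numerator of $T'$ and the sum $U_N$ according to whether $j\in B$. The Cauchy--Schwarz inequality gives
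\[
T'\le\big(\max(T,0)^2+k\big)^{1/2},
\]
so $\miss$ implies $T>(z_-^2-k)^{1/2}$. By Lemma~\ref{lem:core} and a union bound over those intervals that are windows, the conditional probability of $\miss\cap\Omega$ is at most
\[
C(k+1)\tail\big((z_-^2-k)^{1/2}\big)\le C(k+1)(1+\sqrt k)e^{k/2}\tail(z_-)\le Ce^{2k}\tail(z).
\]
When $k>z_-^2$ the final bound holds trivially, since $e^{2k}\tail(z_-)\ge c$. Thus \eqref{eq:k} gives $\Pr(\miss\cap\Omega\cap\{k\ge1\})\le C\Delta\tail(z)$. Together with \eqref{eq:Omega} and \eqref{eq:k0}, this proves the theorem.
\end{proof}

Theorem~\ref{thm:main} says that, once very early stopping is excluded, the FWCID obeys a relative error bound of the same order as a fixed-sample $t$-interval. The choice $m=\lceil1/s\rceil$ is enough for this purpose, and it is only of the order of the square root of the final sample size.

\begin{corollary}\label{cor:ci}
Suppose that $\E|Y(w)|^{2+\rho}<\infty$ for both $w$ and some $\rho\in(0,1]$, and that $\pi_m$ decays exponentially for some $\Lambda$. Take $m=\lceil1/s\rceil$. There are $c,C>0$, depending only on $\rho$, the centered outcome distributions and the assignment mechanism, such that
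\[
\Big|\frac{\Pr(\tau\notin I_N)}{\alpha}-1\Big|\le Cd^\rho\log(1/\alpha)
\]
whenever $\alpha\le1/2$ and $d^\rho\log(1/\alpha)\le c$.
\end{corollary}
\begin{proof}
For $z=z_{\alpha/2}$, $x$ is of order $z$ and $z^2$ is of order $\log(1/\alpha)$. Since $\min(1,y)\le y^\rho$, we have $\Delta\le Cz^{2+\rho}(d/z)^\rho\le Cd^\rho\log(1/\alpha)$. For small $c$, $\Delta\le c_0$ and $m\le t/2$. The additive terms in Theorem~\ref{thm:main}, divided by $\alpha$, are at most $C\exp(Cz^2-c'z/d)$ for some $c'>0$. This is $O(d)$, because $1/2\le z\le Cd^{-1/2}$.
\end{proof}

With three moments, the coverage error at a fixed level is thus $O(d)$. A Bonferroni correction also remains asymptotically valid across $\exp(o(1/d))$ experiments, each stopped by its own rule, provided that the assumptions hold uniformly over them.

\begin{remark}\label{rem:m}
The minimum sample size cannot be dropped. For binary outcomes and alternating assignment, with probability at least $e^{-Cm}$ all treated outcomes among the first $m\ge4$ units are one and all control outcomes are zero. The experiment then stops with $\hat\tau_N=1$, which misses $\tau$ for small $d$. So $m$ must be at least of order $\log(1/\alpha)$.

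The proof in \citet{ns} excludes this by using $V_n>0$ almost surely. In that case, and under our assumption on the assignments, their Theorem 1 follows from ours. For fixed $m$ and $\alpha$, the rules with and without a minimum agree with probability tending to one as $d\to0$, while $\Delta\to0$ by dominated convergence. One then lets $m\to\infty$.
\end{remark}

\begin{remark}
The proof does not need a second arm. With all sums over $w$ reduced to one term, it gives Theorem~\ref{thm:main} for the one-sample rule $\inf\{n\ge m:\hat\sigma_n^2/n\le s^2\}$ of Chow--Robbins type.
\end{remark}

\subsubsection{Implications for the fixed-power design}
To test $\tau=\tau_{H_0}$ with power $1-\beta$ at $\tau_{H_1}=\tau_{H_0}+\tau_d$, where $\tau_d>0$, the FPD takes $s=\tau_d/(z_\alpha+z_\beta)$. It rejects when $\hat\tau_N-\tau_{H_0}>z_\alpha\sqrt{V_N}$.

\begin{corollary}
Under the assumptions of Corollary~\ref{cor:ci}, let $\alpha,\beta\le1/4$ and $\epsilon=\tau_d^\rho\log(1/(\alpha\beta))$. If $\epsilon\le c$, the FPD has size $\alpha(1+O(\epsilon))$, and its type II error probability at $\tau_{H_1}$ is $\beta(1+O(\epsilon))$.
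\end{corollary}
\begin{proof}
Let $\bar z=z_\alpha+z_\beta$. On $G$, Lemma~\ref{lem:early} gives $z_\alpha\sqrt{V_N}/s=z_\alpha+O(\bar z/t)$. Under the null, rejection on $G$ therefore lies between the two events $\hat\tau_N-\tau>(z_\alpha\pm C\bar z/t)s$. Under the alternative, non-rejection on $G$ lies between the two events $\tau-\hat\tau_N>(z_\beta\pm C\bar z/t)s$. These shifts change the normal tails by a factor $1+O(\bar z^2/t)=1+O(\tau_d^2)$. Now apply Theorem~\ref{thm:main} as in Corollary~\ref{cor:ci}, with $\bar z$ and $\tau_d$ in place of $z$ and $d$ in the error bounds.
\end{proof}

\section{Limits of the guarantee}\label{sec:sharp}
Corollary~\ref{cor:ci} gives calibration when $d\log(1/\alpha)\to0$. We now show that stronger moment assumptions do not widen this range. For an allocation share $p$, let
\[
\Gamma=\frac1{v^2}\Big(\frac{\E(Y(1)-\mu_1)^3}{p^2}-\frac{\E(Y(0)-\mu_0)^3}{(1-p)^2}\Big),\qquad v=\frac{\sigma_1^2}p+\frac{\sigma_0^2}{1-p}.
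\]

\begin{theorem}\label{thm:sharp}
Let the outcomes be bounded, let the assignments be deterministic with $n_1(n)/n\to p\in(0,1)$, and take $m=\lceil1/s\rceil$. If $d\to0$ and $d\log(1/\alpha)\to\vartheta\in(0,\infty)$, then
\[
\frac{\Pr(\pm(\hat\tau_N-\tau)>d)}{\alpha/2}\to e^{\mp2\vartheta\Gamma/3},\qquad
\frac{\Pr(\tau\notin I_N)}{\alpha}\to\cosh\Big(\frac{2\vartheta\Gamma}3\Big).
\]
\end{theorem}
\begin{proof}
It suffices to treat the upper sign with $\sigma=1$. With $z=z_{\alpha/2}$ we have $z^2d\to2\vartheta$, so $z$ is of order $t^{1/6}$. Boundedness gives $N\le K't$ for a constant $K'$, which we take larger than $2v$. Let $\gamma_w=\E X_j^3$ in arm $w$, and let $n^\circ$ be the first $n\ge t/2$ with
\[
\sum_w\frac1{n_w(n)}\Big(\sigma_w^2+\frac{\gamma_wz}{s\,n_w(n)}\Big)\le s^2 .
\]
Then $n^\circ\sim vt$. Put $k_w=n_w(n^\circ)$, $\lambda_w=z/(sk_w)$ and $\bar V_n=\sum_w(\sigma_w^2+\lambda_w\gamma_w)/n_w(n)$. The $\lambda_w$ are of order $t^{-1/3}$, and $\bar V_{n^\circ}=s^2+O(t^{-2})$. On $[t/2,K't]$, $\bar V_n$ decreases by at least $ct^{-2}$ at every step. Direct substitution gives
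\begin{equation}\label{eq:cum}
g_t:=\sum_wk_w\lambda_w^3\gamma_w\to2\vartheta\Gamma,\qquad\sum_wk_w\lambda_w^2\sigma_w^2=z^2-g_t+o(1).
\end{equation}

Let $\tilde\Pr$ tilt arm $w$ by $e^{\lambda_wX}/\varphi_w$, where $\varphi_w=\E e^{\lambda_wX}$. The tilted mean is $\lambda_w\sigma_w^2+O(\lambda_w^2)$, and the tilted second moment is $\sigma_w^2+\lambda_w\gamma_w+O(\lambda_w^2)$. Since $\log\varphi_w=\lambda_w^2\sigma_w^2/2+\lambda_w^3\gamma_w/6+O(\lambda_w^4)$, \eqref{eq:cum} gives
\[
\Psi:=\sum_wk_w\log\varphi_w=z^2/2-g_t/3+o(1).
\]
By Lemma~\ref{lem:early}, applied to the original and to the tilted distributions, $\{N\le t/2+1\}$ has probability $O(e^{-c\sqrt t})$ under both measures. This is negligible below, so we work on its complement.

Let $M\sqrt t$ be the largest absolute deviation from its $\tilde\Pr$-mean of an arm sum of $X_j$ or $X_j^2$ up to time $K't$. Then $M\le C\sqrt t$, and Hoeffding's maximal inequality gives $\tilde\Pr(M>y)\le Ce^{-cy^2}$. On $[t/2,K't]$ we have $|V_n-\bar V_n|\le C(t^{-5/3}+Mt^{-3/2})$. As $V_N\le s^2<V_{N-1}$, it follows that
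\[
|N-n^\circ|\le C(t^{1/3}+M\sqrt t).
\]
Put $S_n=z(\hat\tau_n-\tau)/s=\sum_w\lambda_wk_w\bar X_{wn}$, so that $\miss=\{S_N>z^2\}$. At time $N$,
\[
\log\frac{d\Pr}{d\tilde\Pr}=\sum_wn_w(N)\big(\log\varphi_w-\lambda_w\bar X_{wN}\big)=\Psi-S_N+R,
\]
where
\[
|R|\le C|N-n^\circ|t^{-2/3}(1+Mt^{-1/6})\le C(t^{-1/3}+Mt^{-1/6})(1+Mt^{-1/6}).
\]
In particular, $\tilde\E e^{2|R|}$ is bounded for large $t$.

Consider the event that $M\le t^{1/12}$ and that the $\tilde\Pr$-centered arm sums of $X_j$ vary by at most $t^{5/16}$ over $|n-n^\circ|\le Ct^{7/12}$. On it, $R=O(t^{-1/12})$ and $S_N-S_{n^\circ}=O(t^{-1/48})$. Its complement has $\tilde\Pr$-probability at most $C\exp(-ct^{1/24})$. By the Cauchy--Schwarz inequality, the complement contributes $o(1/z)$ to $\tilde\E[e^{z^2-S_N+R};S_N>z^2]$. Hence $e^{z^2-\Psi}\Pr(\miss)$ lies between the two quantities
\[
(1+o(1))\,\tilde\E\big[e^{z^2-S_{n^\circ}};\,S_{n^\circ}-z^2>\pm Ct^{-1/48}\big]+o(1/z).
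\]
Under $\tilde\Pr$, $S_{n^\circ}$ is a sum of independent variables with mean $z^2+O(1)$ and variance $z^2(1+o(1))$. By the Berry--Esseen theorem, its distribution function is within $O(t^{-1/2})=o(1/z)$ of the matching normal one. Both quantities are therefore asymptotic to $1/(z\sqrt{2\pi})$. We conclude that
\[
\Pr(\miss)\sim\frac{e^{-z^2/2-g_t/3}}{z\sqrt{2\pi}}\sim\frac\alpha2\,e^{-2\vartheta\Gamma/3}.\qedhere
\]
\end{proof}

Theorem~\ref{thm:sharp} says that the FWCID undercovers at the edge of the range whenever $\Gamma\ne0$, whatever the direction of the skewness. The one-sided factor has the same form as the skewness correction for a fixed-sample $t$-statistic \citep{shao}. For a constant treatment effect, $\Gamma=(1-2p)\E(Y(0)-\mu_0)^3/\sigma^4$, so equal allocation removes this inflation.

\begin{remark}
The order $d$ is also attained at conventional levels. Let the outcomes be $\pm1$ with equal probabilities, let the assignments alternate, and take $m=\lceil1/s\rceil$ with $s\to0$. Then $V_n=4/n+O_p(t^{-2})$ uniformly on $[t/2,5t]$, so $N=4t+O_p(1)$. Consequently $|\hat\tau_N|/s$ is within $O_p(1/t)$ of the lattice $(s/2)\mathbb Z$, and the middle halves of the gaps of this lattice have total probability $o(1)$. A fixed interval of positive $z$-values contains of order $1/s$ of them. One of these has probability $o(s)$, although its normal probability is of order $s$. At one of its endpoints $z$, the FWCID with $\alpha=2\tail(z)$ and $d=zs$ has coverage error at least $cd$.
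\end{remark}

\section{Discussion}\label{sec:disc}
We have strengthened the coverage theorem for the FWCID from a limit at a fixed level to a finite-sample bound on the relative error. With three moments, the design is calibrated when $d\log(1/\alpha)$ is small, and Theorem~\ref{thm:sharp} shows that this condition cannot be relaxed in general. The corresponding bound holds for both error probabilities of the FPD.

Two practical points follow. A minimum sample size should be part of the design, particularly for discrete outcomes. In addition, skewed outcomes call for more caution when the allocation is unequal and the level is small.

Our constants are not explicit, so the results describe how the error scales but do not certify a particular experiment numerically. We have also assumed that the assignments do not depend on earlier outcomes. Under response-adaptive assignment, leaving out one unit would change later assignments as well as the stopping time, and Lemma~\ref{lem:stable} would have to account for both.

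\end{document}
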